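\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof that Individually-Fair Rankings\\ Can Be Made \textit{Always} Group Fair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized ranking can give each item a prescribed chance of reaching each page of results, and yet an unlucky draw may leave a whole group off a page. Gorantla, Mehrotra, Deshpande, and Louis showed how to sample, in polynomial time, an individually-fair ranking that meets group quotas in every draw and retains an explicit fraction of the optimal utility. We give a proof of their theorem that takes about a page and cites only the polynomial-time solvability of linear programs. We optimize with the position discounts averaged over each block, round the resulting matrix along cycles, and shuffle each block. The proof covers blocks of any sizes and laminar groups, and gives the same approximation factor.
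\end{abstract}

\section{Introduction}\label{sec:intro}

The order in which a platform lists candidates or products decides which of them are noticed. Two kinds of fairness requirements are commonly placed on this order. Group fairness bounds the number of members of each protected group in each part of the list \cite{CSV18,GDL21}. Individual fairness bounds the probability that a given item is shown in a given part, and so calls for a randomized list \cite{SJ18,SKJ21}. Careless randomization achieves the second at the expense of the first.

\begin{example}[\textbf{Quotas that hold only on average}]\label{ex:intro}
Four items, in groups $\{1,2\}$ and $\{3,4\}$, are to fill two pages of two positions. Each page must show both groups, and each item must reach the first page with probability $\frac12$. A uniformly random ranking is individually fair and meets the quotas in expectation, but breaks them with probability $\frac13$. A fair coin toss between $(1,3\mid 2,4)$ and $(2,4\mid 1,3)$ is individually fair and never breaks them.
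\end{example}

\noindent Gorantla, Mehrotra, Deshpande, and Louis \cite[Theorem 4.1]{GMDL23} proved that a lottery of the second kind can be sampled efficiently whenever one exists, with a bounded loss in utility. Their proof takes some seven pages and imports two further results, one on the integrality of a polytope and one on decomposing its points. This prompts a question: \emph{Can the theorem be proved directly, without polyhedral theory?}

\subsection{Our Contributions}

We give such a proof (Theorem~\ref{thm:main}). It has one lemma and rests on two observations.
\begin{enumerate}
\item If the items of each block are shuffled, the expected utility is \emph{exactly} a linear function of the probabilities with which items are sent to blocks. We maximize that function, and the utility guarantee takes one line. The position-level relaxation, the maps to and from it, and the lemmas comparing the two levels \cite[Lemmas 7.3--7.6]{GMDL23} are no longer needed.
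\item The groups whose expected count in a block is an integer cut the corresponding column of probabilities into pieces with integer sums. The usual cycle argument for doubly stochastic matrices therefore applies, with these pieces in the role of columns. This replaces both imported results \cite[Lemmas 7.7 and 7.8]{GMDL23}.
\end{enumerate}
The whole proof is Section~\ref{sec:mainproof}. A few more lines recover the sharper bound of \cite{GMDL23} for utilities in a bounded range, and show that the argument also proves the guarantee for their original algorithm.

\paragraph{Outline.} Section~\ref{sec:related} credits the ideas we use, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:results} states the theorem and the algorithm. Section~\ref{sec:overview} gives intuition, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} describes their limits.

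\section{Related Work}\label{sec:related}

\paragraph{Fair ranking.} Singh and Joachims \cite{SJ18} and Singh, Kempe, and Joachims \cite{SKJ21} optimize over doubly stochastic matrices and sample from a Birkhoff--von Neumann decomposition, which enforces linear constraints in expectation. The problem studied here, the approximation factor, and the idea of assigning items to blocks before assigning them to positions are all due to \cite{GMDL23}. Theirs is the only earlier proof of the theorem that we know.

\paragraph{Random assignment under quotas.} The integrality result used in \cite{GMDL23} comes from the work of Panda, Louis, and Nimbhorkar \cite{PLN22} on fair matchings. Integrality for two laminar families of constraints goes back to Edmonds \cite{Edm70}. The closest work to our rounding step is that of Budish, Che, Kojima, and Milgrom \cite{BCKM13}: the \emph{statement} of Lemma~\ref{lem:round} is a special case of their bihierarchy theorem and its algorithmic version. They prove existence through total unimodularity and the Hoffman--Kruskal theorem, and they sample by rounding a flow in an auxiliary network (see also \cite{KP15}). We use neither result. Our proof works on the matrix itself, and can be viewed as their flow rounding with the network contracted away.

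\paragraph{Rounding along cycles.} Alternately raising and lowering the entries on a cycle is a classical way to prove the Birkhoff--von Neumann theorem. The unbiased random choice of direction is the dependent rounding of Gandhi, Khuller, Parthasarathy, and Srinivasan \cite{GKPS06}. Removing from a tight set its maximal tight subsets is a standard step in iterative rounding \cite{LRS11}. Finally, averaging over random orders is a folklore proof of Chebyshev's sum inequality, which \cite{GMDL23} use in their utility analysis. We put this averaging into the objective.

\section{Preliminaries and Model}\label{sec:model}

\paragraph{Ranking problem.} There are $m$ items with utilities $\rho_i\ge 0$, and $n\le m$ positions with discounts $v_t>0$. A \emph{ranking} fills the positions with distinct items. We write $R_{it}=1$ if item $i$ occupies position $t$, and $R_{it}=0$ otherwise. The utility of $R$ is $\rho^\top Rv$.

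\paragraph{Fairness constraints.} The groups $G_1,\dots,G_p\subseteq[m]$ are \emph{laminar}: any two are disjoint or nested. The positions are partitioned into nonempty blocks $B_1,\dots,B_q$.\footnote{A position outside all blocks can be made a block of its own with vacuous constraints. This does not change the factor $\alpha$ in \eqref{eq:alpha}.} The \emph{block matrix} $M(R)$ of a ranking has one row per item and columns $0,1,\dots,q$. For $j\in[q]$, the entry $M(R)_{ij}=\sum_{t\in B_j}R_{it}$ indicates that item $i$ is in block $B_j$. Column $0$ completes every row sum to $1$, so it marks the unranked items. For any matrix $x$ with $m$ rows and any $G\subseteq[m]$, put
\[
x_j(G)=\sum\nolimits_{i\in G}x_{ij}.
\]

\begin{definition}[\textbf{Group fairness}; \cite{GDL21}]
For $L,U\in\Z^{q\times p}$, a ranking $R$ is $(L,U)$-group fair if $L_{j\ell}\le M(R)_j(G_\ell)\le U_{j\ell}$ for all $j\in[q]$ and $\ell\in[p]$.
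\end{definition}

\begin{definition}[\textbf{Individual fairness}; \cite{GMDL23}]
For $m\times q$ matrices $C$ and $A$, a distribution $\cD$ on rankings is $(C,A)$-individually fair if $C_{ij}\le \E_{R\sim\cD}[M(R)_{ij}]\le A_{ij}$ for all $i\in[m]$ and $j\in[q]$.
\end{definition}

\begin{problem}[\textbf{Fair ranking}; {\cite[Problem 3.3]{GMDL23}}]\label{prob:main}
Among the $(C,A)$-individually fair distributions supported on $(L,U)$-group fair rankings, find one, $\cD^\star$, of the largest expected utility. We denote this utility by $\OPT$.
\end{problem}

\noindent Inputs are rational numbers written in binary. As in \cite{GMDL23}, an algorithm may make random choices with given rational probabilities.

\subsection{Challenges in Solving Problem~\ref{prob:main}}

\paragraph{The approach of prior work.} A matrix of item--position probabilities can satisfy all the constraints without being a mixture of group-fair rankings \cite[Appendix A]{GMDL23}. The algorithm of \cite{GMDL23} optimizes over such matrices, and then keeps only the block sums of the optimum. It decomposes these using \cite{PLN22} and the algorithmic Carath\'eodory theorem \cite[Theorem 6.5.11]{GLS88}, and sorts each block by utility. The analysis must follow both fairness and utility from positions to blocks and back.

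\section{Theoretical Results}\label{sec:results}

\subsection{Main Algorithmic Result}

\paragraph{Our approach.} We treat all positions of a block as having the same discount, namely their average. Define
\begin{equation}\label{eq:alpha}
\bar v_j=\frac{1}{|B_j|}\sum_{t\in B_j}v_t
\qquad\text{and}\qquad
\alpha=\min_{j\in[q]}\ \frac{\bar v_j}{\max_{t\in B_j}v_t}.
\end{equation}
Thus $0<\alpha\le1$, and $\bar v_j\ge\alpha v_t$ whenever $t\in B_j$.

\begin{theorem}[\textbf{Main algorithmic result}; {\cite[Theorem 4.1]{GMDL23}}]\label{thm:main}
Algorithm~\ref{alg:main} runs in polynomial time and detects whether Problem~\ref{prob:main} is feasible. If it is, the algorithm returns a random ranking $R$ such that
\begin{itemize}
\item the distribution of $R$ is $(C,A)$-individually fair,
\item $R$ is always $(L,U)$-group fair, and
\item $\E[\rho^\top Rv]\ge\alpha\cdot\OPT$.
\end{itemize}
\end{theorem}

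\noindent In \cite{GMDL23} the discounts are non-increasing and each block $B_j$ is an interval, starting at some position $s(j)$. The maximum in \eqref{eq:alpha} is then $v_{s(j)}$, so $\alpha$ is exactly their general factor. If, in addition, all blocks have size $k$ and $v_{t+r}/v_t$ is non-decreasing in $t$ for each $r\ge0$, we obtain their other bound:
\[
\alpha=\min_{j\in[q]}\ \frac1k\sum_{r=0}^{k-1}\frac{v_{s(j)+r}}{v_{s(j)}}\ \ge\ \frac{v_1+\dots+v_k}{k\,v_1}.
\]
When $0<\max_i\rho_i\le(1+\Delta)\min_i\rho_i$, the guarantee improves to
\begin{equation}\label{eq:delta}
\E[\rho^\top Rv]\ \ge\ \frac{1+\Delta}{1+\Delta/\alpha}\cdot\OPT.
\end{equation}
This contains \cite[Equation (13)]{GMDL23} and is proved in Section~\ref{sec:delta}.

\subsection{Overview of the Algorithm}

The algorithm uses one linear program. Its variable is a nonnegative matrix $x$ shaped like a block matrix, in which $x_{ij}$ stands for the probability that item $i$ goes to block $j$. With $i\in[m]$, $j\in[q]$, and $\ell\in[p]$ in the constraints, it reads
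\begin{equation}\label{prog}
\begin{gathered}
\max\quad W(x):=\sum_{i=1}^m\sum_{j=1}^q\rho_i\,\bar v_j\,x_{ij}\qquad\text{subject to}\\
x_{i0}+\dots+x_{iq}=1,\qquad x_j([m])=|B_j|,\qquad L_{j\ell}\le x_j(G_\ell)\le U_{j\ell},\qquad C_{ij}\le x_{ij}\le A_{ij}.
\end{gathered}
\end{equation}
Column $0$ of a feasible $x$ sums to $m-n$, so all row and column sums of $x$ are integers.

\begin{algorithm}[ht]
\caption{The sampler of Theorem~\ref{thm:main}}\label{alg:main}
\begin{algorithmic}[1]
\State \textit{(Solve)} Find an optimal solution $x$ of Program~\eqref{prog}, or report that there is none.
\State \textit{(Round)} Round $x$ to a random $0/1$ matrix $X$ by Lemma~\ref{lem:round}.
\State \textit{(Shuffle)} For each $j\in[q]$, place the items with $X_{ij}=1$ in $B_j$ in uniformly random order. Return the resulting ranking $R$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Overview}\label{sec:overview}

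The rounding obeys one rule: \emph{a group's count in a block is frozen as soon as it is an integer.} A count that moves continuously under this rule cannot cross an integer. It therefore cannot cross a quota, and the rounding never has to look at $L$ or $U$.

The only question is whether the rule leaves room to move. Mass can pass freely between two entries of a column that no frozen set separates, and we call such entries \emph{twins}. In Example~\ref{ex:intro}, with probability $\frac12$ for every item and page, the twins in each page are $\{1,2\}$ and $\{3,4\}$. Laminarity ensures that every fractional entry has a fractional twin. Its row also contains a second fractional entry. Stepping alternately to a twin and along a row, we close a cycle around which mass can be shifted.

Some step of this kind is unavoidable. With $m=n$, blocks of size one, vacuous quotas, and $C=A$, the theorem asks for a random permutation matrix with a given mean. This is the algorithmic Birkhoff--von Neumann theorem. Twins are essentially all that we add to the cycle proof of that special case.

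\section{Proof of Theoretical Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

Let $\cG$ consist of the groups, the set $[m]$, and all singletons. This family is again laminar.

\begin{lemma}[\textbf{Rounding}]\label{lem:round}
Let $x$ be a rational $m\times(q+1)$ matrix with integer row and column sums. In polynomial time one can sample an integer matrix $X$ with $\E[X]=x$ that always has the same row sums as $x$ and satisfies
\begin{equation}\label{eq:round}
\lfloor x_j(G)\rfloor\le X_j(G)\le\lceil x_j(G)\rceil\qquad\text{for every column $j$ and every $G\in\cG$.}
\end{equation}
\end{lemma}

\begin{proof}
Call $G\in\cG$ \emph{tight in column $j$} if $x_j(G)$ is an integer for the current matrix $x$. Call two entries of a column \emph{twins} if their items belong to exactly the same tight sets of that column. This divides every column into classes of twins. While $x$ has a fractional entry, we perform the following round.

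\smallskip\noindent\textbf{Step 1 (Every class has an integer sum).}
Fix a column. The tight sets containing a given item form a chain that includes $[m]$, so they are determined by the smallest one, $G$. The item's class is therefore what remains of $G$ after its maximal tight proper subsets are removed. By laminarity these subsets are disjoint. Hence the sum over the class is an integer minus a sum of integers.

\smallskip\noindent\textbf{Step 2 (Finding a direction).}
Regard each fractional entry as an edge joining its row to its class. Rows and classes have integer sums, so no vertex of this bipartite graph has degree one. The graph thus contains a cycle, which has even length. Let $Z$ be the matrix that is alternately $+1$ and $-1$ along the cycle and $0$ elsewhere. Then $Z$ sums to zero on every row and every class. It also sums to zero on every tight set in its column, because a tight set is a union of classes.

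\smallskip\noindent\textbf{Step 3 (Moving without bias).}
Let $a$ and $b$ be the least positive numbers for which $x+aZ$ and $x-bZ$, respectively, have a new tight set in some column. They exist because the entries on the cycle are fractional and $\cG$ contains the singletons. Replace $x$ by
\[
x+aZ\quad\text{with probability }\frac{b}{a+b},\qquad\qquad x-bZ\quad\text{with probability }\frac{a}{a+b}.
\]
The expected change is zero, the row sums are unchanged, and tight sets stay tight.

\smallskip
Every round makes a new sum $x_j(G)$ integral, so after at most $(q+1)|\cG|$ rounds we reach an integer matrix $X$, whose mean is the initial $x$. No sum $x_j(G)$ ever moves past or away from an integer, which gives \eqref{eq:round}. Each step length has the form $|h-x_j(G)|/|Z_j(G)|$, where $h$ and $Z_j(G)$ are integers and $1\le|Z_j(G)|\le m$. A round therefore multiplies the common denominator of the entries by at most $m$, and the running time is polynomial.
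\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:main} runs in polynomial time by Lemma~\ref{lem:round} and because rational linear programs can be solved, or found infeasible, in polynomial time \cite{Kha79}.

\smallskip\noindent\textbf{Fairness guarantee.}
Suppose Program~\eqref{prog} is feasible. The bounds $0$, $1$, $|B_j|$, $L_{j\ell}$, and $U_{j\ell}$ are integers, so by \eqref{eq:round} they pass from $x$ to $X$. Thus $X$ is a $0/1$ matrix with a single $1$ in each row, it sends $|B_j|$ items to block $B_j$, and it meets all quotas. Hence $R$ is a group-fair ranking with $M(R)=X$. Its distribution is individually fair because $\E[X]=x$. In particular, Problem~\ref{prob:main} is feasible.

\smallskip\noindent\textbf{Utility guarantee.}
Conversely, suppose Problem~\ref{prob:main} is feasible, and let $R^\star\sim\cD^\star$. By linearity of expectation, $\E[M(R^\star)]$ is feasible for Program~\eqref{prog}. An item shuffled into $B_j$ receives the expected discount $\bar v_j$, so
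\begin{equation}\label{eq:chain}
\E[\rho^\top Rv]=\E[W(X)]=W(x)\ \ge\ \E[W(M(R^\star))]\ \ge\ \alpha\,\E[\rho^\top R^\star v]=\alpha\cdot\OPT.
\end{equation}
The first inequality is the optimality of $x$. The second holds term by term, since $\rho_i\ge0$ and $\bar v_j\ge\alpha v_t$ for $t\in B_j$.
\end{proof}

\noindent The two remaining subsections are supplements, and the theorem does not depend on them.

\subsection{Proof of Equation~\eqref{eq:delta}}\label{sec:delta}

Rescale the utilities so that $1\le\rho_i\le1+\Delta$, and let $V=\sum_t v_t=\sum_j|B_j|\bar v_j$. For a ranking $S$, put $e=\sum_{i}\sum_{j\ge1}(\rho_i-1)\bar v_jM(S)_{ij}$, so that $0\le e\le\Delta V$. Then $W(M(S))=V+e$ and $\rho^\top Sv\le V+e/\alpha$. As $\alpha\le1$, the ratio $(V+e)/(V+e/\alpha)$ is non-increasing in $e$, so it is at least $(1+\Delta)/(1+\Delta/\alpha)$. Using this bound for $S=R^\star$ in place of the second inequality of \eqref{eq:chain} gives \eqref{eq:delta}.\qed

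\subsection{Proof of the Same Guarantees for the Original Algorithm}

Algorithm 1 of \cite{GMDL23} differs from ours in three respects. None of them affects the conclusions of Theorem~\ref{thm:main}.

\paragraph{It starts from a different matrix.} It maximizes $\rho^\top Dv$ over the nonnegative $m\times n$ matrices $D$ with unit column sums for which $M(D)$ is feasible for Program~\eqref{prog}. It then takes $x=M(D)$. Since $\E[R^\star]$ is one of the candidates, the termwise bound gives $W(x)\ge\alpha\,\rho^\top Dv\ge\alpha\cdot\OPT$. This inequality was our only use of the optimality of $x$.

\paragraph{It sorts each block.} For non-increasing discounts, sorting by utility gives the best order of a block, because undoing an inversion never lowers the utility. So it does at least as well as shuffling, and it has the same block matrix.

\paragraph{It lists the distribution of $X$.} Such a list can be computed from Lemma~\ref{lem:round}. If $x$ is not integral, let $Y$ be any outcome of the lemma, and set
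\[
\delta=\max_{j,\,G\in\cG}|x_j(G)-Y_j(G)|\in(0,1),\qquad x'=Y+\frac{x-Y}{\delta},\qquad\text{so that}\quad x=(1-\delta)Y+\delta x'.
\]
The matrix $x'$ has the same row sums as $x$ and satisfies \eqref{eq:round} in place of $X$. It keeps all tight sets and gains one where the maximum is attained. Recursing on $x'$ writes $x$ as a mixture of at most $(q+1)|\cG|+1$ integer matrices, each with the right row sums and satisfying \eqref{eq:round}. Denominators do not grow: if $N$ is a common denominator for $x$, then the integer $N\delta<N$ is one for $x'$.\qed

\section{Limitations and Conclusion}\label{sec:conclusion}

The main theorem of \cite{GMDL23}, including its extension to laminar groups, follows from one linear program, one cycle argument, and a shuffle. Our contribution is this proof. We do not improve the factor $\alpha$, and we do not revisit the separate results of \cite{GMDL23} on random utilities and on hardness.

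Laminarity enters only in Step 1 of Lemma~\ref{lem:round}, and the lemma fails without it. For the groups $\{1,2\}$, $\{2,3\}$, and $\{1,3\}$, the column $(\frac12,\frac12,\frac12,\frac12)$ gives every group a count of one, which no integer column does. Arbitrarily overlapping groups therefore need a different argument.

\begin{thebibliography}{GMDL23}

\bibitem[BCKM13]{BCKM13}
E.~Budish, Y.-K.~Che, F.~Kojima, and P.~Milgrom.
Designing random allocation mechanisms: Theory and applications.
\emph{American Economic Review} 103(2):585--623, 2013, with online appendices.

\bibitem[CSV18]{CSV18}
L.~E.~Celis, D.~Straszak, and N.~K.~Vishnoi.
Ranking with fairness constraints. In \emph{ICALP}, 2018. arXiv:1704.06840.

\bibitem[Edm70]{Edm70}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

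\bibitem[GDL21]{GDL21}
S.~Gorantla, A.~Deshpande, and A.~Louis.
On the problem of underranking in group-fair ranking. In \emph{ICML}, 2021. arXiv:2010.06986.

\bibitem[GKPS06]{GKPS06}
R.~Gandhi, S.~Khuller, S.~Parthasarathy, and A.~Srinivasan.
Dependent rounding and its applications to approximation algorithms.
\emph{Journal of the ACM} 53(3):324--360, 2006.

\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[GMDL23]{GMDL23}
S.~Gorantla, A.~Mehrotra, A.~Deshpande, and A.~Louis.
Sampling individually-fair rankings that are always group fair. arXiv:2306.11964, 2023.

\bibitem[Kha79]{Kha79}
L.~G.~Khachiyan.
A polynomial algorithm in linear programming.
\emph{Doklady Akademii Nauk SSSR} 244:1093--1096, 1979.

\bibitem[KP15]{KP15}
D.~Kang and J.~Payor.
Flow rounding. arXiv:1507.08139, 2015.

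\bibitem[LRS11]{LRS11}
L.~C.~Lau, R.~Ravi, and M.~Singh.
\emph{Iterative Methods in Combinatorial Optimization}. Cambridge University Press, 2011.

\bibitem[PLN22]{PLN22}
A.~Panda, A.~Louis, and P.~Nimbhorkar.
Individual fairness under varied notions of group fairness in bipartite matching -- one framework to approximate them all.
arXiv:2208.09951, 2022 (revised 2024).

\bibitem[SJ18]{SJ18}
A.~Singh and T.~Joachims.
Fairness of exposure in rankings. In \emph{KDD}, 2018.

\bibitem[SKJ21]{SKJ21}
A.~Singh, D.~Kempe, and T.~Joachims.
Fairness in ranking under uncertainty. In \emph{NeurIPS}, 2021.

\end{thebibliography}

\end{document}
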